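\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[A Sharp Degree Threshold for the Semicircle Law]{A Sharp Degree Threshold for the Semicircle Law for Random Matrices with Link Function $p(i)+q(j)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the real symmetric $N\times N$ matrix whose $(i,j)$ entry, for $i\le j$, is $a_{p(i)+q(j)}$. Here $p$ and $q$ are nonconstant real polynomials, and the $a_t$ are i.i.d.\ with mean $0$, variance $1$ and all moments finite. Swanson, Miller, Tor and Winsor proved the semicircle law for fixed integer polynomials of different degrees. We let the polynomials vary with $N$ and determine how large their degrees may be. For degrees $o(N)$ and arbitrary real coefficients, the semicircle law holds if and only if each polynomial takes $N-o(N)$ values on $\{1,\dots,N\}$ and there is no subsequence along which both are linear with a fixed rational ratio of slopes. The range $o(N)$ is optimal: for every $\theta\in(0,1]$ there are integer polynomials of degrees $\lfloor\theta N\rfloor$ and $1$ that meet both conditions but leave a positive proportion of the normalized eigenvalues outside every bounded interval. The main step is to show that the set of values on $\{1,\dots,N\}$ of any nonlinear polynomial of degree $o(N)$ has additive energy $o(N^3)$. We prove this by taking divided differences along progressions whose step is a large prime.
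\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Background}

By Wigner's theorem, the normalized eigenvalues of a large real symmetric matrix with i.i.d.\ entries follow the semicircle law. Repeating entries in a pattern can change the limit. For Toeplitz and Hankel matrices the limit has unbounded support, as shown by Bryc, Dembo and Jiang \cite{BDJ} and, in the Toeplitz case, by Hammond and Miller \cite{HM}. Other patterns leave the semicircle intact. Schenker and Schulz-Baldes \cite{SSB} gave general sufficient conditions for this, and Banerjee and Talukdar \cite{BT} recently obtained the semicircle from random arrangements of only $N$ variables.

Swanson, Miller, Tor and Winsor \cite{SMTW} found both behaviors in one family, the matrices whose upper triangle is constant on the level curves of $p(i)+q(j)$. For fixed integer polynomials they showed that the limit is not semicircular when $p$ and $q$ are linear, and is semicircular when their degrees differ \cite[Theorems 1.3 and 1.4]{SMTW}. We ask how far the second theorem extends when the polynomials depend on $N$. Some restriction is needed, since a polynomial of degree $N$ can agree with a linear one on $\{1,\dots,N\}$. How large must the degree be before a nonlinear polynomial can imitate a linear one well enough to change the limit? We show that it must be proportional to $N$.

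The problem comes down to counting the solutions of $v_1+v_2=v_3+v_4$ among the values $p(1),\dots,p(N)$ of a polynomial of degree $d$. The count has to be $o(N^3)$. For fixed $d$ much is known about this and related questions (see for example \cite{McG,DPS}). For growing $d$, one can cut the values into $O(d)$ convex or concave sequences and use the Konyagin--Garaev bound $O(n^{5/2})$ for such a sequence of length $n$ (see \cite{Ga}). This gives $O(d^{3/2}N^{5/2})$ solutions, which suffices for $d=o(N^{1/3})$. Even a bound $O(n^2)$ for the pieces would take that argument only to $d=o(N^{1/2})$. The higher convexity method of Hanson, Roche-Newton and Rudnev \cite{HRR}, applied to the pieces, gains a factor of about $N/d$ in the size of iterated sumsets for each derivative used. This is too little when $N/d$ grows slowly.

Degree bounds of order $N$ are known under much more rigid hypotheses. Extending work of von zur Gathen and Roche \cite{GR}, Cohen, Shpilka and Tal \cite{CST} proved that a polynomial of degree at least two that maps $\{0,\dots,N\}$ into itself has degree at least $N-o(N)$. They also treat longer intervals of integers. In our problem the values are arbitrary real numbers, and only a small proportion of them need have any additive structure.

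We borrow from \cite{GR,CST} the idea of working modulo a prime between $d$ and $N$, and from \cite{HRR} the idea that higher differences force iterated sumsets to grow. Measuring the differences $\ell$-adically, for a prime $\ell$ comparable to $N$, we gain a factor $\ell$ from each derivative in place of $N/d$. After fixing notation, we state the results in \S\ref{sec:results}.

\subsection{Notation}

\subsubsection{Random Matrices and Link Functions}
Write $[N]=\{1,\dots,N\}$. For each $N$ let $p=p_N$ and $q=q_N$ be nonconstant real polynomials, and put $d=d_N=\max(\deg p,\deg q)$. The \emph{link function} is
\begin{equation}
L(i,j)\ :=\ \begin{cases}p(i)+q(j)& i\le j\\ q(i)+p(j)& i>j.\end{cases}
\end{equation}
Since $q$ can absorb a sign, this covers both the Toeplitz and the Hankel forms in \cite{SMTW}. Throughout, the \emph{input variables} $a_t$ are i.i.d.\ from one fixed distribution with mean $0$, variance $1$ and all moments finite. Implied constants in moment estimates may depend on this distribution.

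Let $A_N=(a_{L(i,j)})_{i,j\in[N]}$. Its \emph{spectral measure} $\mu_{A_N}$ is the empirical distribution of the eigenvalues of $A_N/\sqrt N$, and $M_k(N)$ is the expected $k$th moment of $\mu_{A_N}$. We write $\sigma$ for the semicircle law on $[-2,2]$ and $\sigma_k$ for its $k$th moment. Convergence of measures is always weak convergence.

Suppose $p$ and $q$ are both linear and the ratio of their slopes is $\pm\alpha/\beta$, with $\alpha,\beta$ coprime positive integers. Then the \emph{height} of the link is $h_N=\max(\alpha,\beta)$. In every other case we set $h_N=\infty$.

\subsubsection{Circuits}
We use the language of Bose and Sen \cite{BS}. For $I\subseteq[N]$ with $n$ elements, let $A_I$ be the corresponding principal submatrix of $A_N$, and let $M_k(A_I)=n^{-k/2-1}\Tr A_I^k$. The trace is a sum over \emph{circuits}, the maps $\pi:\{0,\dots,k\}\to I$ with $\pi(0)=\pi(k)$. The \emph{word} of a circuit records which of its \emph{$L$-values} $L(\pi(s-1),\pi(s))$ are equal. A word is \emph{pair-matched} if each letter occurs exactly twice. It is \emph{Catalan} if, in addition, it can be emptied by repeatedly deleting a double letter. There are $\sigma_{2k}$ Catalan words of length $2k$.

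For a pair-matched word $w$, let $\Pi^*(w)$ be the set of circuits in which equal letters of $w$ carry equal $L$-values. Further coincidences are allowed. The empty word has $n$ circuits.

Suppose no $L$-value occurs more than $\Delta$ times in a row of $A_I$ (Property B). When we read a circuit in order, a new letter leaves at most $n$ choices for the next index, and a repeated letter leaves at most $\Delta$. A word of length $k$ with $u$ distinct letters therefore has at most $\Delta^kn^{u+1}$ circuits. Words with a letter that occurs only once have expectation zero, so
\begin{equation}\label{eq:moments}
\begin{split}
\E M_{2k+1}(A_I)\ &=\ O_{k,\Delta}(n^{-1/2}),\\
\E M_{2k}(A_I)\ &=\ \sum_{w}\frac{\#\Pi^*(w)}{n^{k+1}}+O_{k,\Delta}(n^{-1})\ =\ O_{k,\Delta}(1),
\end{split}
\end{equation}
where $w$ runs over the pair-matched words of length $2k$.

\subsubsection{Sumsets and Energy}
For a finite set $V\subset\mathbb R$, we write $mV$ for the $m$-fold sumset $V+\dots+V$. The \emph{additive energy} of $V$ is
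\begin{equation}
E(V)\ :=\ \#\{(v_1,v_2,v_3,v_4)\in V^4: v_1+v_2=v_3+v_4\}\ \le\ |V|^3.
\end{equation}

\subsection{Results}\label{sec:results}

Our first theorem decides when the semicircle law holds for links of degree $o(N)$. Nothing is assumed about the size or arithmetic nature of the coefficients, and the two degrees may be equal.

\begin{thm}[Degree $o(N)$]\label{thm:main}
Suppose $d_N=o(N)$. The following are equivalent.
\begin{enumerate}
\item $\mu_{A_N}\to\sigma$ almost surely.
\item $\mu_{A_N}\to\sigma$ in probability.
\item $|p_N([N])|/N\to1$, $\ |q_N([N])|/N\to1$, and $h_N\to\infty$.
\end{enumerate}
The implication from {\rm(2)} to {\rm(3)} holds with no restriction on the degrees.
\end{thm}

The condition on the number of values is automatic for fixed polynomials but not in general. For instance, it fails for $p_N(x)=(2x-N-1)^2$.

The next theorem shows that $d_N=o(N)$ cannot be relaxed to $d_N\le\theta N$ for any $\theta>0$. This is so even for integer polynomials of different degrees that are strictly monotone on the positive integers.

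\begin{thm}[Degree Proportional to $N$]\label{thm:example}
Let $2\le d\le N$ with $d/N\to\theta\in(0,1]$, and let
\begin{equation}\label{eq:example}
p(x)\ =\ x+(x-1)(x-2)\cdots(x-d),\qquad q(x)\ =\ \pm x,
\end{equation}
with a fixed choice of sign. Then condition {\rm(3)} of Theorem \ref{thm:main} holds, but almost surely
\begin{equation}
\liminf_{N\to\infty}\mu_{A_N}((y,\infty))\ >\ 0\quad\text{for every }y>0.
\end{equation}
Moreover, when $q(x)=-x$,
\begin{equation}\label{eq:fourth}
\lim_{N\to\infty}M_4(N)\ =\ 2+\frac43\theta^3-\frac23\max(2\theta-1,0)^3.
\end{equation}
\end{thm}

In this example the fourth moment departs from $\sigma_4=2$ by a power of $d/N$. There is an upper bound of the same form, with a different exponent.

\begin{thm}[Bounds on the Moments]\label{thm:quant}
There is an absolute constant $c>0$ such that, if $p$ and $q$ are injective on $[N]$ and $2\le d\le N$, then for every $k$
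\begin{equation}
M_k(N)\ =\ \sigma_k+O_k\left(\Big(\frac dN+\frac1{\log N}\Big)^{c}\right),
\end{equation}
uniformly in $p$ and $q$.
\end{thm}

In other words, for large $N$, such a link needs degree at least a constant times $\varepsilon^{1/c}N$ to move the $k$th moment by a fixed amount $\varepsilon$. Theorems \ref{thm:main} and \ref{thm:quant} rest on the following estimate, which does not involve matrices.

\begin{thm}[Energy of Polynomial Values]\label{thm:energy}
There are absolute constants $C,c'>0$ such that, for every $N\ge2$ and every real polynomial $p$ of degree $d\ge2$,
\begin{equation}
E\big(p([N])\big)\ \le\ C\Big(\frac dN+\frac1{\log N}\Big)^{c'}N^3.
\end{equation}
\end{thm}

The values of the polynomial $p$ in Eq.~\eqref{eq:example} include $[d]$, so their energy is at least $2d^3/3$. Thus $d=o(N)$ is also the exact range in which the energy must be $o(N^3)$.

For fixed polynomials, Theorem \ref{thm:main} covers the links $\alpha i^n-\beta j^n$, $n\ge2$, proposed in \cite[\S6]{SMTW}. That special case needs only the convexity bound above in place of Theorem \ref{thm:energy}.\footnote{In particular, the limiting fourth moment for $i^2-j^2$ is $2$, rather than the larger value reported in \cite[\S6]{SMTW}. This also follows from Lemma \ref{lem:compare} and the divisor bound.}

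In \S\ref{sec:words} we reduce the moments to one Diophantine count. We prove Theorem \ref{thm:energy} in \S\ref{sec:energy} and Theorem \ref{thm:example} in \S\ref{sec:example}. Theorems \ref{thm:main} and \ref{thm:quant} are proved in \S\ref{sec:conv}, and \S\ref{sec:future} poses two questions.

\section{Polynomial Link Functions of Arbitrary Degree}\label{sec:words}

In this section $I\subseteq[N]$ is a set of $n\ge1$ indices on which both $p$ and $q$ are injective, and circuits take values in $I$. Property B then holds with $\Delta=2$. Put
\begin{equation}
Q\ :=\ \#\{(i,j,i',j')\in I^4: p(i)+q(j)=p(i')+q(j')\}.
\end{equation}
If $p-q$ is nonconstant, let $\kappa$ be the largest number of times it takes a single value on $I$. Otherwise let $\kappa=0$. In both cases $\kappa\le d$.

The next two lemmas adapt \cite[Lemmas 1 and 2]{SSB}. The quantities $\kappa$ and $Q$ take the place of conditions (C3) and (C1) there.

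\begin{lem}[Adjacent Pairs]\label{lem:adjacent}
Let $w$ be a pair-matched word of length $2k$, and let $w'$ be obtained from it by deleting a double letter. Then
\begin{equation}
0\ \le\ \#\Pi^*(w)-n\,\#\Pi^*(w')\ \le\ 2^{k}\kappa n^{k}.
\end{equation}
\end{lem}

\begin{proof}
Let $x,y,z$ be the consecutive indices on the double letter, so that $L(x,y)=L(y,z)$. Exactly $n\,\#\Pi^*(w')$ circuits have $x=z$.

To count the others, first choose the rest of the circuit, from $z$ around to $x$. This can be done in at most $2^{k-1}n^k$ ways. It remains to show that for given $x\ne z$ there are at most $\kappa$ choices of $y$. By symmetry assume $x<z$. If $y\le x$ then $q(x)=q(z)$, and if $y\ge z$ then $p(x)=p(z)$. Both are impossible. Hence $x<y<z$, and the equation reads
\begin{equation}
p(y)-q(y)\ =\ p(x)-q(z).
\end{equation}
If $p-q$ is nonconstant, this has at most $\kappa$ solutions $y$. If $p-q$ is constant, it gives $q(x)=q(z)$ and has no solutions.
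\end{proof}

\begin{lem}[Crossed Words]\label{lem:crossed}
If $w$ is a nonempty pair-matched word of length $2k$ with no double letter, then $\#\Pi^*(w)\le 4^{k+1}Qn^{k-2}$.
\end{lem}

\begin{proof}
Take two equal letters at the least possible distance. Between them lie $s\ge1$ letters, all distinct. The four indices of the two matched entries can be chosen in at most $4Q$ ways, and the $s-1$ further indices between these entries in at most $n^{s-1}$ ways. Now continue around the circuit. We meet $k-1-s$ new letters, each giving at most $n$ choices, and every other step gives at most two.
\end{proof}

\begin{lem}[Comparison with the Semicircle]\label{lem:compare}
For every $k$,
\begin{equation}
\E M_k(A_I)\ =\ \sigma_k+O_k\Big(\frac1{\sqrt n}+\frac dn+\frac Q{n^3}\Big).
\end{equation}
\end{lem}

\begin{proof}
Apply Eq.~\eqref{eq:moments}, and delete double letters from each word until none is left. By Lemma \ref{lem:adjacent}, each deletion changes the normalized count by $O_k(d/n)$. A Catalan word ends as the empty word, whose normalized count is $1$. Any other word ends as a word whose normalized count is $O_k(Q/n^3)$, by Lemma \ref{lem:crossed}.
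\end{proof}

\section{Additive Energy of Polynomial Values}\label{sec:energy}

In this section we prove Theorem \ref{thm:energy}, and $d$ denotes the degree of $p$. In \S\ref{sec:growth} we recall that a set of large energy has a large subset whose iterated sumsets grow slowly. In \S\ref{sec:prime}, the heart of the paper, we show that this forces $d$ to be large.

\subsection{Slowly Growing Sumsets}\label{sec:growth}

We use two standard theorems about finite nonempty sets of real numbers (see \cite[\S2.5 and \S6.5]{TV}).
\begin{itemize}
\item \emph{The Balog--Szemer\'edi--Gowers theorem.} There is an absolute constant $C_0\ge1$ such that, if $K\ge2$ and $E(V)\ge|V|^3/K$, then some $B\subseteq V$ satisfies $|B|\ge K^{-C_0}|V|$ and $|B+B|\le K^{C_0}|B|$.
\item \emph{The Pl\"unnecke--Ruzsa inequality.} If $|B+B|\le K_1|B|$, then $|mB-m'B|\le K_1^{m+m'}|B|$ for all $m,m'\ge1$.
\end{itemize}
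The following consequence comes from Ruzsa's covering argument \cite{Ru}.

\begin{lem}[Polynomial Growth]\label{lem:growth}
There is an absolute constant $C_1$ with the following property. Suppose $|V|\le N$ and $E(V)\ge N^3/K$, where $K\ge2$. Then there are an integer $2\le r\le K^{C_1}$ and a set $B\subseteq V$ with $|B|\ge N/r$ such that $D=B-B$ satisfies
\begin{equation}\label{eq:growth}
|mD|\ \le\ (2m)^rN\quad\text{for all }m\ge1.
\end{equation}
\end{lem}

\begin{proof}
We have $E(V)\ge|V|^3/K$. We also have $|V|\ge N/K$, because $E(V)\le|V|^3$. Take $B$ from the Balog--Szemer\'edi--Gowers theorem, and put $K_1=K^{C_0}$ and $r=\lceil KK_1^5\rceil$. Then $|B|\ge N/r$ and $|D|\le K_1^2N\le2^rN$.

Let $X\subseteq2D$ be maximal such that the sets $x+B$, $x\in X$, are disjoint. These sets lie in $3B-2B$, so $|X|\le K_1^5\le r$. Maximality gives $2D\subseteq X+D$, and induction gives $mD\subseteq(m-1)X+D$. Finally $|(m-1)X|\le m^{|X|}$, since each element of $X$ is used between $0$ and $m-1$ times.
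\end{proof}

\subsection{Differences with a Prime Step}\label{sec:prime}

\begin{lem}[Lower Bound on the Degree]\label{lem:degree}
There is an absolute constant $C_2$ with the following property. Let $r\ge2$ be an integer and let $\log N\ge C_2r^4$. Let $p$ be a real polynomial of degree $d\ge2$, and let $S\subseteq[N]$ with $|S|\ge N/r$. If $D=p(S)-p(S)$ satisfies Eq.~\eqref{eq:growth}, then
\begin{equation}
d\ \ge\ \frac{N}{200\,r^4}.
\end{equation}
\end{lem}

\begin{proof}
Suppose that $d<N/(200r^4)$. We will find more elements in some $mD$ than Eq.~\eqref{eq:growth} allows. Set
\begin{equation}
J=2r+3,\qquad T=4rJ,\qquad H=J\cdot T!.
\end{equation}
Since $\log H=O(r^2\log r)$, we can choose $C_2$ so that
\begin{equation}\label{eq:large}
(2rTJ)^2(4H)^r\ <\ N.
\end{equation}
As $r\ge2$, this implies $T<2JH<\sqrt N$.

\smallskip
\emph{Step 1: Choice of the prime.} By Bertrand's postulate there is a prime $\ell$ with $N/T<\ell\le2N/T$. Then
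\begin{equation}\label{eq:ell}
T\ <\ 2JH\ <\ \sqrt N\ <\ \ell.
\end{equation}
Every $x\in[N]$ has the form $\xi+\ell t$ with $1\le\xi\le\ell$ and $0\le t<T$. Call the residue class $\xi$ \emph{rich} if it contains at least $J+1$ elements of $S$, and let $R$ be the number of rich classes. The other classes together contain at most $J\ell\le N/(2r)$ elements of $S$, and each rich class contains at most $T$. Since $2rTJ=8r^2J^2\le200r^4$, we obtain
\begin{equation}\label{eq:rich}
\ell\ \ge\ R\ \ge\ \frac N{2rT}\ >\ Jd.
\end{equation}

\smallskip
\emph{Step 2: Divided differences lie in a sumset.} Let $1\le k\le J$, and let $x_i=\xi+\ell t_i$, $0\le i\le k$, be distinct elements of $S$ in one class. Their divided difference is
\begin{equation}
p[x_0,\dots,x_k]\ =\ \sum_{i=0}^k\frac{p(x_i)}{\prod_{j\ne i}(x_i-x_j)}.
\end{equation}
Define
\begin{equation}\label{eq:b}
b(x_0,\dots,x_k)\ :=\ T!\,\ell^k\,p[x_0,\dots,x_k]\ =\ \sum_{i=0}^k\frac{T!}{\prod_{j\ne i}(t_i-t_j)}\,p(x_i).
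\end{equation}
The product $\prod_{j\ne i}(t_i-t_j)$ divides $t_i!\,(T-1-t_i)!$, which divides $T!$. So the coefficients on the right are integers of absolute value at most $T!$. They sum to zero, because divided differences annihilate constants. At most $k$ of them are positive, and $0\in D$. Hence
\begin{equation}\label{eq:inHD}
b(x_0,\dots,x_k)\ \in\ HD.
\end{equation}

\smallskip
\emph{Step 3: Their valuations.} Write $p(x)=\sum_{j=0}^dc_jx^j$. The finitely generated field $\mathbb Q(c_0,\dots,c_d)$ embeds in an algebraic closure of $\mathbb Q_\ell$. It therefore has a valuation $v$ extending the $\ell$-adic valuation, with $v(\ell)=1$. Elements with $v\ge0$ can be reduced to the residue field, which contains $\mathbb F_\ell$. For $1\le k\le d$ put
\begin{equation}
e_k\ :=\ \min_{k\le j\le d}v(c_j),
\end{equation}
and let $\gamma_k$ be one of $c_k,\dots,c_d$ attaining the minimum. The $e_k$ are finite because $c_d\ne0$, and $e_1\le e_2\le\dots\le e_d$.

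Let $\Phi_m$ be the sum of all monomials of degree $m$ in $x_0,\dots,x_k$. We have the classical identity
\begin{equation}\label{eq:complete}
p[x_0,\dots,x_k]\ =\ \sum_{j=k}^dc_j\,\Phi_{j-k}(x_0,\dots,x_k).
\end{equation}
Since every $x_i\equiv\xi\pmod\ell$, the integer $\Phi_{j-k}(x_0,\dots,x_k)$ is congruent to $\binom jk\xi^{j-k}$ modulo $\ell$. So for $k\le\min(J,d)$, the number $p[x_0,\dots,x_k]/\gamma_k$ has the same reduction as $F_k(\xi)$, where
\begin{equation}
F_k(x)\ :=\ \sum_{j=k}^d\binom jk\frac{c_j}{\gamma_k}\,x^{j-k}.
\end{equation}
The binomial coefficients here are prime to $\ell$, because $d<\ell$. Thus $F_k$ reduces to a nonzero polynomial, which has at most $d$ roots. Also $v(T!)=0$ by Eq.~\eqref{eq:ell}. For each such $k$ we conclude that
\begin{equation}\label{eq:val}
v\big(b(x_0,\dots,x_k)\big)\ =\ k+e_k\quad\text{outside at most $d$ classes }\xi.
\end{equation}

\smallskip
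\emph{Step 4: The case $d\ge J$.} By Eq.~\eqref{eq:rich}, some rich class is exceptional for none of $k=1,\dots,J$. Choose distinct $x_0,\dots,x_J\in S$ in this class, and put $b_k=b(x_0,\dots,x_k)$. By Eq.~\eqref{eq:val},
\begin{equation}
v(b_1)\ <\ v(b_2)\ <\ \dots\ <\ v(b_J)\ <\ \infty.
\end{equation}
It follows that the $\ell^J$ sums $n_1b_1+\dots+n_Jb_J$, with integers $0\le n_k<\ell$, are distinct. Indeed, in the difference of two of them the first nonzero coefficient is prime to $\ell$, so that term has strictly smaller valuation than all later terms. These sums lie in $(\ell JH)D$ by Eq.~\eqref{eq:inHD}. Eqs.~\eqref{eq:growth} and \eqref{eq:ell} now give
\begin{equation}
\ell^{2r+3}\ =\ \ell^J\ \le\ (2\ell JH)^rN\ \le\ \ell^{2r+2},
\end{equation}
a contradiction.

\smallskip
\emph{Step 5: The case $2\le d<J$.} Here there are too few derivatives, so we vary the class instead. The polynomial $(p(x)-c_0)/\gamma_1$ has a nonconstant reduction of degree at most $d$. This reduction takes at least $R/d$ values on the rich classes. Hence there is a set $U\subseteq p(S)$ with $|U|\ge R/d$ in which every nonzero difference has valuation exactly $e_1$.

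Next choose distinct $x_0,x_1\in S$ in each rich class $\xi$. By Eq.~\eqref{eq:complete}, the number $(p[x_0,x_1]-c_1)/\gamma_2$ has the same reduction as
\begin{equation}
\sum_{j=2}^d\frac{jc_j}{\gamma_2}\,\xi^{j-1}.
\end{equation}
Since $2\le d<\ell$, this also reduces to a nonconstant polynomial in $\xi$. So among the numbers $b(x_0,x_1)$ there is a set $W\subseteq HD$ with $|W|\ge R/d$ in which every nonzero difference has valuation exactly $1+e_2$.

As $1+e_2>e_1$, we have $|U+W|=|U||W|$. A translate of $U+W$ lies in $(H+1)D$. Therefore
\begin{equation}
\Big(\frac N{2rTJ}\Big)^2\ \le\ \Big(\frac Rd\Big)^2\ \le\ |(H+1)D|\ \le\ (4H)^rN,
\end{equation}
which contradicts Eq.~\eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
Let $V=p([N])$ and $K=2N^3/E(V)\ge2$. Take $r$ and $B$ from Lemma \ref{lem:growth}, and let $S=\{x\in[N]:p(x)\in B\}$. Then $p(S)=B$ and $|S|\ge N/r$. By Lemma \ref{lem:degree}, either $\log N<C_2r^4$ or $d\ge N/(200r^4)$. In both cases
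\begin{equation}
K^{-4C_1}\ \le\ r^{-4}\ \le\ \frac{200\,d}N+\frac{C_2}{\log N}.
\end{equation}
This proves the theorem with $c'=1/(4C_1)$.
\end{proof}

\section{Link Functions of Degree Proportional to $N$}\label{sec:example}

In this section we prove Theorem \ref{thm:example}. For positive integers $i$, the polynomial in Eq.~\eqref{eq:example} is $p(i)=i+d!\binom{i-1}d$. Hence
\begin{equation}\label{eq:gaps}
p(i)=i\quad\text{for }i\le d,\qquad p(i+1)-p(i)>d!\quad\text{for }i\ge d.
\end{equation}
So $p$ and $q$ are strictly monotone on the positive integers. Also $h_N=\infty$, and condition (3) of Theorem \ref{thm:main} holds.

\subsection{Tails}
The leading $d\times d$ block of $A_N$ is a Toeplitz matrix if $q(x)=-x$ and a Hankel matrix if $q(x)=x$. By \cite[Theorems 1.1 and 1.2]{BDJ}, the spectral measure of this block, normalized by $\sqrt d$, converges almost surely to a symmetric probability measure $\nu$ with unbounded support. By Cauchy interlacing, $A_N$ has at least as many eigenvalues above $y\sqrt N$ as the block does. Thus, almost surely, for all $y>0$,
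\begin{equation}
\liminf_{N\to\infty}\mu_{A_N}((y,\infty))\ \ge\ \theta\,\nu\big((2y/\sqrt\theta,\infty)\big)\ >\ 0.
\end{equation}

\subsection{Fourth Moment}
Let $q(x)=-x$, and take $N$ so large that $d!>N$. Since $p-q$ is injective on $[N]$, Lemma \ref{lem:adjacent} applies with $\kappa=1$. The words $aabb$ and $abba$ therefore contribute $1+O(1/N)$ each.

In a circuit for $abab$, any three indices leave at most two choices for the fourth. So only $O(N^2)$ of these circuits have a repeated index, and we may assume that the four indices are distinct. By Eq.~\eqref{eq:gaps}, an $L$-value with $\min(i,j)>d$ occurs only at $(i,j)$ and $(j,i)$. Each of the four entries must then have its smaller index in $[d]$, and the matching conditions become
\begin{equation}
|\pi(0)-\pi(1)|=|\pi(2)-\pi(3)|,\qquad|\pi(1)-\pi(2)|=|\pi(3)-\pi(0)|.
\end{equation}
For distinct indices these are equivalent to $\pi(0)+\pi(2)=\pi(1)+\pi(3)$.

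The least index can be in any of four positions. Starting from it, the circuit is $(x,x+s,x+s+t,x+t)$ with $x,s,t\ge1$ and $s\ne t$, subject to
\begin{equation}
x+s\le d,\qquad x+t\le d,\qquad x+s+t\le N.
\end{equation}
For fixed $x$, the pairs $(s,t)$ fill a square, possibly with one corner removed. After rescaling by $N$, the contribution of $abab$ tends to
\begin{equation}
4\int_0^\theta\Big((\theta-x)^2-\frac12\max(2\theta-1-x,0)^2\Big)dx\ =\ \frac43\theta^3-\frac23\max(2\theta-1,0)^3.
\end{equation}
This proves Eq.~\eqref{eq:fourth} and completes the proof of Theorem \ref{thm:example}. At $\theta=1$, Eq.~\eqref{eq:fourth} gives the Toeplitz value $8/3$.

\section{Convergence}\label{sec:conv}

\subsection{Convergence of the Expected Moments}
Let $I$ and $Q$ be as in \S\ref{sec:words}. Let $\rho_p(t)$ be the number of pairs $(i,i')\in I^2$ with $p(i)-p(i')=t$, and define $\rho_q$ in the same way. By Cauchy--Schwarz and injectivity,
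\begin{equation}
Q\ =\ \sum_t\rho_p(t)\rho_q(t)\ \le\ E\big(p([N])\big)^{1/2}E\big(q([N])\big)^{1/2}.
\end{equation}
If $d\ge2$, then Theorem \ref{thm:energy} bounds one of the two energies, and the other is at most $N^3$. Thus
\begin{equation}\label{eq:Qnonlinear}
\frac Q{N^3}\ =\ O\left(\Big(\frac dN+\frac1{\log N}\Big)^{c'/2}\right)\qquad(d\ge2).
\end{equation}
Together with Lemma \ref{lem:compare} for $I=[N]$, this proves Theorem \ref{thm:quant}, with $c=\min(1,c'/2)$.

If $d=1$, each line $p(i)+q(j)=t$ contains at most $1+N/h_N$ points of $[N]^2$. Hence
\begin{equation}\label{eq:Qlinear}
\frac Q{N^3}\ \le\ \frac1N+\frac1{h_N}\qquad(d=1).
\end{equation}

\subsection{Almost Sure Convergence}
The next estimate is a variant of the fourth moment bounds in \cite{BDJ,HM,BS}. We include a proof because we need it uniformly in the link function.

\begin{lem}[Concentration]\label{lem:conc}
If $p$ and $q$ are injective on $I$ and $|I|=n$, then
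\begin{equation}
\E\big(M_k(A_I)-\E M_k(A_I)\big)^{10}\ =\ O_k(n^{-2}).
\end{equation}
\end{lem}

\begin{proof}
The left side is $n^{-5k-10}$ times a sum of bounded terms, indexed by $10$-tuples of circuits of length $k$. A term vanishes unless every $L$-value occurs at least twice and every circuit shares a value with another circuit. Fix such a pattern of coincidences, with $u\le5k$ distinct values. Reading the circuits one after another shows that the pattern has $O_k(n^{u+10})$ tuples. This is enough if $u\le5k-2$.

If $u\ge5k-1$, then at most six positions carry values that occur more than twice. So at least four circuits have a \emph{special} entry, whose value occurs just once more, and in a different circuit. Take one such circuit $\pi'$ and a special entry of it. Take a second such circuit $\pi$ that does not contain the value of that entry. Read $\pi$ first, then $\pi'$, then the others, starting $\pi$ and $\pi'$ so that their special entries come last. Each of these two entries has a new value but involves no choice, because it closes a circuit. The count is therefore $O_k(n^{u+8})=O_k(n^{5k+8})$.
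\end{proof}

Now assume $d_N=o(N)$ and condition (3) of Theorem \ref{thm:main}. Delete from $[N]$ all but one element of each fiber of $p$, and then all but one remaining element of each fiber of $q$. This leaves a set $I$ of size $n=N-o(N)$ on which both polynomials are injective. Eqs.~\eqref{eq:Qnonlinear} and \eqref{eq:Qlinear} give $Q=o(n^3)$, so $\E M_k(A_I)\to\sigma_k$ by Lemma \ref{lem:compare}.

By Lemma \ref{lem:conc} and the Borel--Cantelli lemma, almost surely $M_k(A_I)\to\sigma_k$ for all $k$. Since $\sigma$ is determined by its moments, the spectral measures of $A_I$ converge to $\sigma$ almost surely. By interlacing, restoring $o(N)$ rows and columns does not change the limit. Thus (3) implies (1), and clearly (1) implies (2).

\subsection{Necessity of the Conditions}
The last two lemmas show that (2) implies (3), with no restriction on the degrees, and so complete the proof of Theorem \ref{thm:main}. The first is the sixth moment obstruction found in \cite[Theorem 1.3]{SMTW}.

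\begin{lem}[Bounded Height]
If $\mu_{A_N}\to\sigma$ in probability, then $h_N\to\infty$.
\end{lem}

\begin{proof}
Suppose not. An affine change of the $L$-values does not alter the law of $A_N$. So along a subsequence we may assume $p(x)=\alpha x$ and $q(x)=\beta x$, for fixed nonzero integers $\alpha$ and $\beta$. By Eq.~\eqref{eq:moments}, $M_8(N)$ is bounded, so convergence to $\sigma$ forces $M_6(N)\to5$.

By Lemma \ref{lem:adjacent}, the five Catalan words contribute at least $1$ each. Consider also the circuits
\begin{equation}
(x+\beta s,\ \ y,\ \ x+\beta t,\ \ y+\alpha s,\ \ x,\ \ y+\alpha t)
\end{equation}
with integers $x\in[N/5,2N/5]$, $y\in[3N/5,4N/5]$ and $|s|,|t|\le N/(20|\alpha\beta|)$. Their $L$-values are $\alpha x+\beta y+\alpha\beta z$, with $z=s,\,t,\,s+t,\,s,\,t,\,s+t$ in turn. So $\#\Pi^*(abcabc)$ is at least a positive constant times $N^4$. Hence $\liminf M_6(N)>5$ along the subsequence, a contradiction.
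\end{proof}

When $p$ or $q$ repeats values, Property B need not hold uniformly in $N$, so convergence of the measures does not at once give convergence of the moments. We handle this by truncating the spectrum.

\begin{lem}[Repeated Values]
If $\mu_{A_N}\to\sigma$ in probability, then $|p_N([N])|/N\to1$ and $|q_N([N])|/N\to1$.
\end{lem}

\begin{proof}
For a random $N\times N$ matrix $G$, let $\|G\|_s=(\E N^{-1}\Tr|G|^s)^{1/s}$. For $s\ge1$ this is a norm, and it does not increase when $G$ is multiplied by an orthogonal projection. Write $P_Z$ for the coordinate projection onto $Z\subseteq[N]$.

Put $X=A_N/\sqrt N$ and $Y=f(X)$, where $f(x)=\max(-2,\min(x,2))$. Then $\|X\|_2=1$, and the hypothesis gives $\|Y\|_2\to1$ and $\|Y\|_4^4\to2$. Since $(x-f(x))^2\le x^2-f(x)^2$, we have
\begin{equation}\label{eq:close}
\|X-Y\|_2\ \to\ 0.
\end{equation}

We first show that large fibers are rare. Fix an integer $m\ge1$, and let $Z$ be the union of the fibers of $p$ in $[N]$ that have more than $m$ elements. Split $Z$ into its lower half $Z_1$ and its upper half $Z_2$. Let $P$ be the orthogonal projection onto the vectors that are supported on $Z_1$ and whose $i$th coordinate there depends only on $p(i)$. Its rank is at most $N/m$. In the $Z_1\times Z_2$ block of $X$, row $i$ depends only on $p(i)$, so $PXP_{Z_2}=P_{Z_1}XP_{Z_2}$. As $Y$ has operator norm at most $2$,
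\begin{equation}
\frac{\sqrt{|Z_1||Z_2|}}N\ =\ \|PXP_{Z_2}\|_2\ \le\ \|PYP_{Z_2}\|_2+o(1)\ \le\ \frac2{\sqrt m}+o(1).
\end{equation}
Thus $|Z|\le(4/\sqrt m+o(1))N$. The same argument, with columns in place of rows, applies to $q$. Removing the large fibers of both polynomials leaves a set $I$ with
\begin{equation}
|I|\ \ge\ \big(1-8/\sqrt m-o(1)\big)N,
\end{equation}
on which Property B holds with $\Delta=2m$.

Let $G=P_I(X-Y)P_I$. By Eq.~\eqref{eq:moments} we have $\|G\|_6=O_m(1)$, and by Eq.~\eqref{eq:close} we have $\|G\|_2\to0$. Hence $\|G\|_4^4\le\|G\|_2\|G\|_6^3\to0$, and so
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\|P_IXP_I\|_4^4\ \le\ \lim_{N\to\infty}\|Y\|_4^4\ =\ 2.
\end{equation}

Now suppose that $|p([N])|\le(1-\eta)N$ along a subsequence, for some $\eta>0$, and take $m$ with $8/\sqrt m<\eta/4$. Let $I'=I\cap[1,(1-\eta/2)N]$. For large $N$ we have $|I'|\ge(1-3\eta/4)N$ and $|I\setminus I'|\ge\eta N/4$. In particular, there are at least $\eta N/4$ pairs $i\ne i'$ in $I'$ with $p(i)=p(i')$.

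Every circuit of length four contributes a nonnegative amount to $\E\Tr A_I^4$. The $2|I|^3-|I|^2$ circuits with $\pi(0)=\pi(2)$ or $\pi(1)=\pi(3)$ contribute at least $1$ each. So do the further circuits $(i,j,i',j')$, with $i,i'$ as above and $j\ne j'$ in $I\setminus I'$. Along the subsequence, therefore,
\begin{equation}
\liminf\|P_IXP_I\|_4^4\ \ge\ 2\big(1-8/\sqrt m\big)^3+\frac{\eta^3}{64}.
\end{equation}
For large $m$ this contradicts Eq.~\eqref{eq:upper}. The statement for $q$ follows by reversing the order of the indices, which exchanges the roles of the two polynomials.
\end{proof}

\section{Future Work: The Exponent and Other Link Functions}\label{sec:future}

We have located the threshold for the degree, but not the exact rate at which the semicircle is lost beyond it. Consider polynomials that are injective on $[N]$, with $2\le d\le\theta N$ and $\theta\le1$. By Theorems \ref{thm:example} and \ref{thm:quant}, the largest possible limiting value of $M_4(N)-2$ lies between $\frac23\theta^3$ and $O(\theta^c)$. Is its true order $\theta^3$? This would mean that interpolating a linear function on $d$ points is essentially the best use of $d$ coefficients.

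Our proof also depends on the separated form $p(i)+q(j)$, which turns coincidences among entries into additive structure. Suppose instead that $L(i,j)=P_N(i,j)$ for $i\le j$, where $P_N$ is a bivariate polynomial that is injective in each variable on $[N]^2$ and is not a polynomial in one linear form. Does degree $o(N)$ still force the semicircle law?

\end{document}
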